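\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\title{Identifiability of hidden nodes and topology\\ in generic high-order linear dynamic networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Identifiability conditions for linear dynamic networks usually take the set of nodes as given, and ask for more excitations or sensors as the number of unknown modules grows. We leave the number of nodes, the topology and the module orders unknown, and compare a network with all networks that have the same external transfer function. Suppose that its $|E|$ rational modules have generic coefficients and orders larger than $4|E|$. We prove that it is the unique simplest such network (fewest parameters, then fewest modules), up to naming and scaling of hidden nodes, provided that it has no single-input single-output subnetwork of two or more modules and no algebraic loop of a special reversible type. These two conditions are also necessary when the graph is acyclic or all modules have direct feedthrough, and an order bound linear in $|E|$ cannot be avoided. In particular, one excitation and two sensors, placed anywhere, determine a generic network of such orders whenever its graph is strongly 2-connected. Unmeasured noise, possibly correlated and of reduced rank, can replace the excitation among networks whose noise transfer is stable and stably left invertible.
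\end{abstract}

\section{Introduction}

In a dynamic network, node signals drive one another through transfer functions, the modules. When such a network is modelled from data, three questions arise:
\begin{itemize}
\item[(a)] What are the modules, if the topology is known?
\item[(b)] What is the topology, if the nodes are known?
\item[(c)] Which nodes are there, if most of them are neither excited nor measured?
\end{itemize}

\citet{Weerts18} gave (a) and (b) a common formulation, for networks in which all $L$ nodes are measured and which are driven by $K$ excitations and by noise of rank $p$. Their Theorem~2 lets each unknown entry be an arbitrary proper rational function, and shows that identifiability then allows at most $K+p$ unknown transfer functions into any node. Leaving the topology open therefore takes $K+p\ge L-1$ sources; see also \citet{Goncalves08}. Yet the same paper argues that noise of full rank becomes less realistic as networks grow.

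Question (a) has since been studied with fewer sensors \citep{Hendrickx19}, and with partial excitation and measurement \citep{Bazanella19,Legat20,Cheng23,Hansson26}. This theory treats the modules one frequency at a time, so that two scalar transfer functions never determine more than two modules. That known orders can help is classical for feedback loops \citep{Soderstrom75}, and has been used for physical networks \citep{Kivits23}.

For question (b), \citet{Materassi12} rely on an independent noise source at every node, while \citet{vanWaarde21} allow few inputs but assume known node dynamics. The answers to question (c) that we know of concern trees \citep{Sepehr20}, or static non-Gaussian models with an independent source at every variable, whose equivalence classes are described by \citet{Dai26}.

In this paper the three questions are answered together, for networks with $|E|$ rational modules that have generic coefficients and finite orders larger than $4|E|$. No structural knowledge is used. The true network competes with all networks that reproduce its data, whatever their nodes, topology, orders and coefficients. We show that it is the unique simplest one, up to naming and scaling of hidden nodes, unless it contains one of two configurations that can be read from the graph and the positions of the delays. For acyclic graphs, and for networks in which all modules have feedthrough, this condition is exact. The number of sources and sensors need not grow with the network: one excitation and two sensors suffice for every strongly 2-connected graph.

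The main step is to show that a competitor with no more parameters must be related to the true network by a static change of variables, the same at all frequencies. The remaining static problem is solved with a theorem of \citet{Loewy86} on principal minors. Two further ideas are borrowed. Using one generic point to force two parametrized families to coincide follows \citet{Gortler19}, and raising the orders by adding small first-order terms is an elementary form of the comb construction for rational curves \citep{Kollar96}.

Sections~\ref{sec:setting} and~\ref{sec:ident} define the networks and the notion of identifiability. The results are stated in Section~\ref{sec:cond} and illustrated in Section~\ref{sec:exam}. Section~\ref{sec:static} describes the reduction to a static problem, and Section~\ref{sec:disc} discusses the assumptions. All proofs are in the Appendix.

\section{Dynamic network setting}\label{sec:setting}

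Consider a finite directed graph with nodes $V$ and edges $E$, without self-loops or parallel edges. Edge $a$ runs from node $a^-$ to node $a^+$ and carries a nonzero real proper rational \emph{module} $g_a$. With $G_{a^+a^-}=g_a$ and all other entries of $G$ zero, the network equations are
\begin{equation}\label{eq:net}
w=G(q)w+B\begin{bmatrix}r\\ e\end{bmatrix},\qquad y=Cw,
\end{equation}
where $q$ is the shift operator, and
\begin{itemize}
\item $r$ consists of $K$ known excitations and $e$ is $p$-dimensional white noise with unknown covariance $\Lambda>0$, with $K+p\ge1$;
\item the columns of $B$ are the unit vectors of distinct \emph{input nodes} $u_1,\dots,u_{K+p}$. The first $K$ are the \emph{excited nodes}. The last $p$ are the \emph{noise nodes}, which are unmeasured and have no incoming edges;
\item the rows of $C$ are the unit vectors of distinct \emph{measured nodes} $v_1,\dots,v_\ell$.
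\end{itemize}
We require that $I-G(\infty)$ is nonsingular and that every node lies on a walk from an input node to a measured node. Algebraic loops are allowed, and stability is not required. The filters $R$ and $H$ in the model $w=Gw+Rr+He$ of \citet{Weerts18} are included by making each source a node and each nonzero entry of $R$ and $H$ a module.

The \emph{incoming signals} of a node are its incoming edges and its external input, if any. Its \emph{outgoing signals} are its outgoing edges and its sensor, if any. Every node has at least one of each. A node is \emph{hidden} if it is neither excited nor measured, so noise nodes are hidden. The external transfer function is
\[
T=\begin{bmatrix}T_r&T_e\end{bmatrix}=C(I-G)^{-1}B .
\]

\section{Model complexity and identifiability}\label{sec:ident}

Primes refer to a second network $M'$ that has the same $K$, $p$ and $\ell$ as a network $M$, but is otherwise arbitrary.

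\begin{definition}[equivalence]\label{def:equiv}
The networks $M$ and $M'$ are \emph{equivalent} if $T'=TQ$ for a constant nonsingular matrix $Q=\diag(I_K,Q_e)$.
\end{definition}

\begin{remark}
Suppose that both networks are stable and that $T_e$ and $T'_e$ have stable left inverses. By spectral factorization \citep{Youla61}, equality of $T_r$ and of the noise spectrum $T_e\Lambda T_e^*$ then implies equivalence. These are the second-order data used by \citet{Weerts18}, and $p<\ell$ is the reduced-rank case. If the excitations reach all nodes, one may instead take $p=0$ and leave any disturbance that is uncorrelated with $r$ unmodelled.
\end{remark}

Hidden nodes have no names and no units. We call $M$ and $M'$ \emph{isomorphic} if, after renaming nodes and renumbering the noise sources, they have the same graph, $B$ and $C$, and
\[
g_a=\frac{s_{a^+}}{s_{a^-}}\,g'_a\qquad(a\in E)
\]
for nonzero constants $s_v$ that equal $1$ at all nodes that are not hidden.

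Let $n_a\ge0$ be the order of $g_a$. Put $\phi_a=1$ if $g_a(\infty)\neq0$ (feedthrough), and $\phi_a=0$ otherwise. Then
\begin{equation}\label{eq:module}
g_a=\beta_a/\alpha_a,\qquad \alpha_a\text{ monic of degree }n_a,\qquad \deg\beta_a\le n_a-1+\phi_a .
\end{equation}
If there are $h$ hidden nodes, the number of parameters after removing their scalings is
\[
d=\sum_{a\in E}(2n_a+\phi_a)-h .
\]

\begin{definition}[identifiability without prior structure]\label{def:ident}
A network $M$ is \emph{identifiable without prior structure} if every equivalent network $M'$ that is not isomorphic to $M$ satisfies
\[
d'>d,\qquad\text{or}\qquad d'=d\ \text{ and }\ |E'|>|E| .
\]
\end{definition}

Both comparisons are needed. Any $T$ is reproduced by direct modules from the inputs to the sensors, so some measure of complexity must be used. Any module can be put in series with a static gain through a new hidden node, which leaves $d$ unchanged.

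\begin{definition}[generic network]
A tuple of numbers is \emph{generic} if it is algebraically independent over $\Q$. A network is generic if its $d+h$ coefficients in \eqref{eq:module} form a generic tuple.
\end{definition}

For a given graph and given $n_a$ and $\phi_a$, almost all networks are generic. Only the true network will be assumed generic.

\section{Conditions for identifiability without prior structure}\label{sec:cond}

\subsection{The main result}

Let $S$ be a nonempty set of edges. An \emph{entry} of $S$ is a node with an outgoing edge in $S$ and an incoming signal outside $S$. An \emph{exit} is a node with an incoming edge in $S$ and an outgoing signal outside $S$. There is always at least one of each.

\begin{definition}[the two obstructions]
A \emph{SISO set} is a set of at least two edges with exactly one entry and exactly one exit, which may coincide. A \emph{reversible loop} is a directed cycle in which every module has feedthrough, and every node has only one incoming signal or only one outgoing signal.
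\end{definition}

The nodes touched by a SISO set $S$, other than its entry and exit, are its \emph{inner nodes}. Since an inner node is neither an entry nor an exit, all its incoming and outgoing signals are edges of $S$.

\begin{theorem}\label{thm:main}
Let $M$ be a generic network with $E\neq\emptyset$, such that $T_e$ has rank $p$ and $n_a>4|E|$ for all $a\in E$. If $M$ has no SISO set and no reversible loop, then $M$ is identifiable without prior structure.
\end{theorem}

The rank condition is void for $p=0$. Under the conditions of the theorem, the data determine the number of nodes, the directed graph, the positions of the sources and sensors in it, the orders, and all modules up to the scaling of hidden nodes.

\subsection{The situation of two paths to the sensors}

\begin{corollary}\label{cor:two}
Let $M$ be generic, with $E\neq\emptyset$, $T_e$ of rank $p$ and all $n_a>4|E|$. Suppose that every unmeasured node with an incoming edge has two paths to measured nodes that share only their first node. Then $M$ is identifiable without prior structure.
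\end{corollary}

A graph with at least three nodes is strongly 2-connected if it stays strongly connected after deletion of any node. By Menger's theorem such a graph satisfies the path condition, with any one node excited and any two nodes measured. The condition also holds when all nodes other than the sources are measured. Thus, for generic modules of large finite order, the bound of $K+p$ unknown entries per node disappears once models are compared by complexity.

\subsection{Necessity of the conditions}

\begin{theorem}\label{thm:nec}
Let $M$ be generic, with all $n_a\ge1$. Then $M$ is not identifiable without prior structure if
\begin{itemize}
\item[(a)] it has a reversible loop, or
\item[(b)] it has a SISO set, and either its graph is acyclic or all its modules have feedthrough.
\end{itemize}
\end{theorem}

When all modules have feedthrough, we can also say what the data still determine. A SISO set whose entry differs from its exit can be replaced by one module from the entry to the exit, which is added to any parallel module (Appendix~\ref{app:nec}). Let $\bar M$ be obtained by doing so as long as possible.

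\begin{corollary}\label{cor:core}
Let $M$ be generic, with $E\neq\emptyset$, $T_e$ of rank $p$, all $n_a>4|E|$ and all $\phi_a=1$. If $\bar M$ has no SISO set and no reversible loop, which is always so for acyclic $M$, then $\bar M$ is equivalent to $M$ and identifiable without prior structure.
\end{corollary}

\section{Illustrative examples}\label{sec:exam}

\begin{example}[complete graph]
Connect $L\ge3$ nodes by all $L(L-1)$ modules, generic and of orders larger than $4L(L-1)$. Excite one node and measure two. The data consist of two scalar transfer functions. By Corollary~\ref{cor:two}, the simplest network that reproduces them has $L$ nodes, is complete, and has the true modules up to scaling of the hidden nodes.
\end{example}

\begin{example}[a loop of three nodes]
Put $g_1,g_2,g_3$ on the edges $1\to2$, $2\to3$, $3\to1$. Excite node $1$ and measure nodes $2$ and $3$, so that
\[
T=\frac{1}{1-g_1g_2g_3}\begin{bmatrix}g_1\\ g_1g_2\end{bmatrix}.
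\]
There is no SISO set. If all modules have feedthrough, the loop is reversible, and the modules $-1/g_3$, $1/g_2$, $-1/g_1$ on $1\to3$, $3\to2$, $2\to1$ give the same $T$. One strictly proper module, or a sensor at node $1$, removes the obstruction.
\end{example}

\begin{example}[the order bound must be linear]\label{ex:sharp}
Take an excited node $u$, measured nodes $v_1,v_2$ and $k$ hidden nodes. Include the edge $u\to v_1$, and for each hidden node $j$ the edges $u\to j$, $v_1\to j$ and $j\to v_2$. The graph is acyclic and $|E|=3k+1$. A SISO set would have an inner node $j$. Its entry would then be $u$ and its exit $v_2$, making the measured node $v_1$ inner. So neither obstruction is present.

Let all modules be generic of order $n\ge1$, with feedthrough. The first entry of $T$ has $2n+1$ coefficients. The second has order at most $|E|n$, and its denominator contains that of the first. Hence $T$ lies in a family of dimension at most $2|E|n+n+2$, whereas $d=2|E|n+2k+1$. For $n\le2k-2=(2|E|-8)/3$ there is a continuum of equivalent, non-isomorphic networks with the same graph and orders.
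\end{example}

\section{Reduction to a static problem}\label{sec:static}

From here on coefficients may be complex. Replacing each $g_a$ by a variable $x_a$ gives the rational matrix
\[
f(x)=C(I-G(x))^{-1}B,\qquad T(z)=f(g(z)).
\]
The power series of $f_{ij}$ is the sum of the monomials of all walks from $u_j$ to $v_i$. Hence $\partial_af:=\partial f/\partial x_a\neq0$ for every edge, and for all $\lambda\in\C^V$
\begin{equation}\label{eq:scale}
\sum_a(\lambda_{a^+}-\lambda_{a^-})\,x_a\partial_af+f\diag(\lambda_{u_j})=\diag(\lambda_{v_i})\,f .
\end{equation}

The \emph{wiring matrix} $A$ has rows indexed by edges and then sensors, and columns indexed by edges and then inputs. An entry is $1$ if the signal of its column enters the node that the signal of its row leaves, and $0$ otherwise. Up to ordering, $A$ is a direct sum of all-ones blocks, one for each node, so it determines the graph. With $X=\diag(x)$,
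\begin{equation}\label{eq:lft}
f(x)=A_{22}+A_{21}X(I-A_{11}X)^{-1}A_{12}.
\end{equation}

\begin{proposition}\label{prop:rigid}
Suppose that $E\ne\emptyset$ and that there is no SISO set.
\begin{itemize}
\item[(a)] Every complex matrix with the block sizes of $A$ that represents $f$ as in \eqref{eq:lft} equals $\diag(\Delta,I)^{-1}A\diag(\Delta,I)$ for some diagonal $\Delta$.
\item[(b)] There is no set $S\subseteq E$ with $|S|\ge2$ and $a_0\in S$ such that $\partial_af=\rho_a\,\partial_{a_0}f$ for all $a\in S$, with scalar rational functions $\rho_a$ of $x_S=(x_b)_{b\in S}$ alone.
\end{itemize}
\end{proposition}

The first-order variations of a module \eqref{eq:module} are the functions $c_a/\alpha_a^2$ with $\deg c_a\le2n_a+\phi_a-1$. We allow one degree more. Let $\mathcal N$ be the space of matrices $\diag(0_K,\Omega_e)$ with $\Omega_e\in\C^{p\times p}$. A \emph{relation} is a pair $(\delta,\Omega)$, with $\delta_a=c_a/\alpha_a^2$, $\deg c_a\le2n_a+\phi_a$ and $\Omega(z)\in\mathcal N+z\mathcal N$, such that
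\begin{equation}\label{eq:rel}
\sum_a\delta_a(z)\,\partial_af(g(z))+f(g(z))\,\Omega(z)=0 .
\end{equation}

\begin{proposition}\label{prop:rel}
Let $M$ be generic, with $E\ne\emptyset$, $T_e$ of rank $p$, all $n_a>4|E|$, and no SISO set. Then every relation has the form
\begin{equation}\label{eq:gauge}
\delta_a=(\lambda_{a^+}-\lambda_{a^-})\,g_a,\qquad \Omega=\diag(\lambda_{u_j}),
\end{equation}
where the $\lambda_v(z)$ are polynomials of degree at most one, and $\lambda_v=0$ unless $v$ is hidden.
\end{proposition}

The extra degree implies that, up to scalings, multiplying a variation of a competitor by $z$ multiplies the corresponding variation of $M$ by $z$. Consequently the values of the true modules at a frequency depend only on the values of the competing modules at that frequency. A count of poles and zeros then pairs the modules off by M\"obius maps, and the last proposition finishes the argument.

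\begin{proposition}\label{prop:mob}
Suppose that $E\ne\emptyset$ and that there is no SISO set. Let a second graph, whose edges are also labelled by $E$, satisfy $f'(x')=f(\psi(x'))\,Q$. Here $Q=\diag(I_K,Q_e)$ is nonsingular and each $\psi_a$ is a nonconstant M\"obius function of $x'_a$. Then:
\begin{itemize}
\item[(a)] $\psi_a=\kappa_a/x'_a$ for $a$ in a set $J$, and $\psi_a=\kappa_ax'_a$ otherwise, with constants $\kappa_a$.
\item[(b)] In the first graph, $J$ is a union of directed cycles on which every node has only one incoming or only one outgoing signal.
\item[(c)] If $J=\emptyset$, the graphs with their inputs and sensors coincide after renaming nodes and renumbering noise sources, and $\kappa_a=s_{a^+}/s_{a^-}$ with $s_v=1$ unless $v$ is hidden.
\end{itemize}
\end{proposition}

\section{Discussion of the assumptions}\label{sec:disc}

The order bound concerns only the true network. By Example~\ref{ex:sharp} it is asymptotically optimal within a factor of six. That example uses feedthrough, and we do not know whether a smaller bound suffices for strictly proper networks. We also do not claim that every SISO set destroys identifiability in a network that has both cycles and strictly proper modules.

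Theorem~\ref{thm:main} remains valid if the competitors are restricted, for instance to stable networks. Theorem~\ref{thm:nec} refers to the unrestricted class, since the inverse of a stable module need not be stable.

The results concern exact data. For $p=0$, finitely many impulse response coefficients suffice. Indeed, every hidden node has an outgoing edge, so $h\le|E|$ and $\sum_an_a\le d$. All networks with $d'\le d$ therefore have McMillan degree at most $d$, and the first $2d+1$ coefficients decide whether $T'=T$. We give no bound on the sensitivity to estimation errors, and no efficient algorithm for finding the simplest network.

\section{Conclusions}

For generic modules of finite order larger than $4|E|$, a network without SISO sets and reversible loops is the unique simplest explanation of its external transfer function, hidden nodes and topology included. Neither obstruction is tied to the size of the network or to the number of modules entering a node. One source that reaches every node, together with two disjoint paths to the sensors from every other unmeasured node, excludes both when the source node has no incoming edges.

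\appendix

\section{Proof of Proposition \ref{prop:rigid}}\label{app:rigid}

A \emph{cut} of a square matrix is a partition of its indices into two sets of size at least two, such that both off-diagonal blocks have rank at most one. We use the following result of \citet{Loewy86}; see also \citet{Chatterjee24}.

\begin{lemma}[Loewy]\label{lem:loewy}
Let $Z$ be an irreducible square matrix of size at least four without a cut. Every matrix with the same principal minors equals $\Delta^{-1}Z\Delta$ or $\Delta^{-1}Z^T\Delta$ for a diagonal $\Delta$.
\end{lemma}

Let $k=K+p+\ell+1\ge3$. Take $U_0\in\C^{k\times k}$, $U_1\in\C^{(K+p)\times k}$ and $U_2\in\C^{k\times\ell}$ with jointly generic entries, and put
\[
\hat A=\begin{bmatrix}A_{11}&A_{12}U_1\\ U_2A_{21}&U_0+U_2A_{22}U_1\end{bmatrix},\qquad
P(x,t)=\det\bigl(I-\hat A\diag(x,t)\bigr).
\]
Up to sign, the coefficients of $P$ are the principal minors of $\hat A$. A Schur complement gives
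\begin{equation}\label{eq:chi}
\chi(x,t):=\det\bigl(I-(U_0+U_2f(x)U_1)\diag(t)\bigr)=\frac{P(x,t)}{P(x,0)} .
\end{equation}
The coefficient of $t_1$ shows that $\chi$ depends on every $x_a$. This has the following consequence.
\begin{itemize}
\item[($*$)] If $\chi$ is written as a quotient of polynomials of degree at most one in each $x_a$, with denominator free of $t$, then the quotient is reduced.
\end{itemize}
Indeed, a common factor would contain some $x_a$, and cancelling it would remove $x_a$ from $\chi$.

\medskip\noindent\textbf{The matrix $\hat A$ is irreducible and has no cut.}
Call the last $k$ indices auxiliary. Their block has no zero entry, and every edge is on a walk from an input to a sensor, so $\hat A$ is irreducible. Suppose that $(I_1,I_2)$ is a cut. All $2\times2$ minors of the auxiliary block are nonzero, so we may assume that $I_1$ contains at most one auxiliary index.

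Suppose it contains one, $\gamma$, and let $a\in I_1$ be an edge. On the columns $I_2$, row $a$ is a multiple of row $\gamma$. On two auxiliary columns in $I_2$, row $a$ is zero or part of a row of $U_1$, so by genericity the multiple is zero. Thus row $a$ vanishes on $I_2$, and row $a$ of $A_{12}$ is zero. The rows of the edges in $I_1$ then vanish outside these edges, contradicting irreducibility.

So $I_1\subseteq E$. Since $U_1$ has full row rank and $U_2$ full column rank, the ranks of the two off-diagonal blocks are the numbers of entries and exits of $I_1$. Hence $I_1$ is a SISO set, which is excluded.

\medskip\noindent\textbf{Part (a).}
Let $A'$ represent $f$, and form $\hat A'$ with the same $U_i$. It gives the same $\chi$, and by ($*$) the same $P$. So Lemma~\ref{lem:loewy} applies. The auxiliary blocks agree, because $A'_{22}=f(0)=A_{22}$. This generic block is not diagonally similar to its transpose, as the products along the two orientations of a 3-cycle differ. So $\hat A'$ is diagonally similar to $\hat A$, by a matrix that is scalar on the auxiliary indices. Normalize this scalar to $1$ and cancel $U_1$ and $U_2$.

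\medskip\noindent\textbf{Part (b).}
Suppose that $S$ exists. Then $\partial_a\chi=\rho_a\partial_{a_0}\chi$ for $a\in S$. Let $\xi$ denote all variables outside $x_S$, including $t$, and put $\sigma(x_S)=\chi(x_S,\xi^0)$ for a general constant $\xi^0$. Then $\sigma$ satisfies the same differential equations and is a nonconstant M\"obius function of $x_{a_0}$. If $\sigma$ replaces $x_{a_0}$ as a coordinate, $\chi$ depends only on $(\sigma,\xi)$ and is M\"obius in $\sigma$. Therefore
\[
\chi=\frac{\sigma_1H_1+\sigma_2H_2}{\sigma_1H_3+\sigma_2H_4},
\]
with $\sigma=\sigma_1/\sigma_2$ reduced, $H_i\in\C[\xi]$ without a common factor, and $H_1H_4\neq H_2H_3$. A common factor of numerator and denominator divides $(H_1H_4-H_2H_3)\sigma_i$ for $i=1,2$. It thus lies in $\C[\xi]$, and then divides all $H_i$. So the quotient is reduced, and $P$ is a sum of two products of a polynomial in $x_S$ and a polynomial in $\xi$. Pivoting on the constant term $P(0)=1$ gives
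\[
P=P_1(x_S)F_1(\xi)+P_2(x_S)F_2(\xi),\qquad P_1(0)=F_1(0)=1,\quad P_2(0)=F_2(0)=0 .
\]
Here $P_2F_2\ne0$, since $\chi$ depends on $x_S$.

Call a polynomial \emph{determinantal} if it is the determinant of a matrix with one column for each variable, affine in that variable. Fixing some of the variables preserves this property, by row reduction of the constant columns. So does a M\"obius substitution with its denominator cleared. A determinantal polynomial in variables $y$ with constant term $1$ can be written as $\det(I-Z\diag(y))$.

Fix all but one variable of $\xi$ so that $s=F_2/F_1$ is a nonconstant M\"obius function of the remaining one. This shows that $P_1+sP_2$ is determinantal in $(x_S,s)$. Likewise $F_1+sF_2$ is determinantal in $(\xi,s)$. Their matrices have the form $\left[\begin{smallmatrix}Z_i&b_i\\ c_i&0\end{smallmatrix}\right]$, $i=1,2$. In particular $P_1=\det(I-Z_1X_S)$ and $P_2/P_1=-c_1X_S(I-Z_1X_S)^{-1}b_1$, and similarly for $F_1,F_2$. By a Schur complement,
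\[
Z=\begin{bmatrix}Z_1&b_1c_2\\-b_2c_1&Z_2\end{bmatrix}
\]
satisfies $\det(I-Z\diag(x_S,\xi))=P_1F_1+P_2F_2=P$. By Lemma~\ref{lem:loewy}, the cut of $Z$ is also a cut of $\hat A$, a contradiction. \qed

\section{Proof of Proposition \ref{prop:rel}}

Throughout this section there is no SISO set. Let $\mathcal F$ be the lattice of \emph{flows}: the vectors $m\in\Z^E$ for which inflow equals outflow at every node that is neither an input node nor measured. By Cramer's rule, $f$ is a rational function of the monomials $x^m$, $m\in\mathcal F$.

\begin{lemma}\label{lem:flow}
The linear forms $m\mapsto m_a$ on $\mathcal F$ are nonzero and pairwise linearly independent.
\end{lemma}

\begin{proof}
Every walk from an input to a sensor is a flow. So $\sum_ac_am_a=0$ on $\mathcal F$ implies $\sum_ac_ax_a\partial_af=0$. By $\partial_af\neq0$ and Proposition~\ref{prop:rigid}(b), the support of $c$ cannot have size one or two.
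\end{proof}

\begin{lemma}\label{lem:sym}
Suppose that $\sum_aq_a(x_a)\partial_af+f\Omega=\Sigma f$, where the $q_a$ are rational, $\Sigma$ is constant and diagonal, and $\Omega$ is constant and diagonal outside its noise block. Then $q_a=c_ax_a$ with constants $c_a$, and $\Omega$ is diagonal. If $\Sigma=0$ and $\Omega\in\mathcal N$, then $c_a=\lambda_{a^+}-\lambda_{a^-}$ and $\Omega=\diag(\lambda_{u_j})$ for some $\lambda\in\C^V$ supported on the hidden nodes.
\end{lemma}

\begin{proof}
Give $x_a$ the weight $\one_{a^+}-\one_{a^-}\in\Z^V$. All terms of $f_{ij}$ have weight $\one_{v_i}-\one_{u_j}$. Expand the $q_a$ in Laurent series at $0$. For $\omega\neq0$, collect in each entry $(i,j)$ of the identity the terms of weight $\one_{v_i}-\one_{u_j}+\omega$.

An off-diagonal entry $\Omega_{kj}$ contributes to $\omega=\one_{u_j}-\one_{u_k}$. Nothing else does, since no edge joins two noise nodes. Column $k$ of $f$ is nonzero, so $\Omega_{kj}=0$. A term $x_a^{\nu+1}$ of $q_a$ with $\nu\neq0$ shares its $\omega$ only with the term $x_b^{1-\nu}$ of $q_b$, where $b$ is the reverse edge of $a$, if present. By $\partial_af\ne0$ and Proposition~\ref{prop:rigid}(b), both coefficients vanish.

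If $\Sigma=0$, it remains that $\Omega_{jj}+\sum c_a=0$ along every walk from $u_j$ to a sensor. Hence $\lambda_v=-\sum c_a$, summed along a walk from $v$ to a sensor, does not depend on the walk. It has the stated properties.
\end{proof}

\subsection*{Moving a variation along coordinate lines}

Write $\eta=((\eta_a)_{a\in E},\Omega)\in\C^E\times\mathcal N$, and use $\one_a$ also for $(\one_a,0)$. Define
\[
L_\emptyset(x)\eta=\det(I-G(x))^2\Bigl(\sum_a\eta_a\partial_af(x)+f(x)\Omega\Bigr).
\]
For $Y\subseteq E$, define the equation $L_Y(x)\eta=0$ recursively to mean that $L_\emptyset(x)\eta=0$ and that, for each $a\in Y$,
\begin{equation}\label{eq:dep}
L_{Y\setminus a}(x+s\one_a)\,\eta\ \text{ and }\ L_{Y\setminus a}(x+s\one_a)\,\one_a\ \text{ are linearly dependent for all }s\in\C .
\end{equation}
Taking $2\times2$ minors and coefficients of powers of $s$, we may regard $L_Y$ as a matrix over $\Q[x]$ that contains the rows of $L_\emptyset$.

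At a generic point, $L_Y(x)\one_a\ne0$. Let $x$ and $\tilde x$ be generic and differ only in coordinate $a\in Y$, and let $L_Y(x)\eta=0$. By \eqref{eq:dep} there is a unique $\tilde\eta\in\ker L_{Y\setminus a}(\tilde x)$ that differs from $\eta$ only in component $a$. We say that $\eta$ is \emph{moved along} $a$. The new component is already determined by $L_\emptyset(\tilde x)\tilde\eta=0$, so it is a rational function of $\tilde x_a$ over $\Q(x,\eta)$, equal to $\eta_a$ at $x_a$. Using moves and induction on $|Y'|$, we also get $\ker L_Y(x)\subseteq\ker L_{Y'}(x)$ for $Y'\subseteq Y$ and generic $x$.

\begin{lemma}\label{lem:move}
If $x$ is generic and $L_E(x)\eta=0$, then $\eta_a=(\lambda_{a^+}-\lambda_{a^-})x_a$ and $\Omega=\diag(\lambda_{u_j})$ for some $\lambda$ supported on the hidden nodes.
\end{lemma}

\begin{proof}
Call a set $S$ of at least two edges \emph{aligned} if it has an ordering $a_1,a_2,\dots$ with the following property. For each $j\ge2$ there are a generic $x^j$ and an $\eta^j\in\ker L_{E\setminus S}(x^j)$, with zero $\Omega$-part, supported on $\{a_1,\dots,a_j\}$ and nonzero at $a_j$.

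We first show that no set is aligned. Otherwise take a maximal one, $S$. By induction on $j$, $\partial_{a_j}f$ is a multiple of $\partial_{a_1}f$ at the generic point $x^j$, and hence identically. Write $\partial_{a_j}f=\rho_j\partial_{a_1}f$ with $\rho_j\in\Q(x)$. Let $b\notin S$. Moving $\eta^j$ along $b$ leaves its component $b$ zero, since otherwise $S\cup\{b\}$ would be aligned. So $\sum_{i\le j}\eta^j_{a_i}\rho_i$ vanishes on the line $x^j+\C\one_b$. By induction on $j$ we get $\partial_b\rho_j=0$ at $x^j$, and hence identically. This contradicts Proposition~\ref{prop:rigid}(b).

Now let $q_a(\tilde x_a)$ be the new component when the given $\eta$ is moved along $a$. Choose the $\tilde x_a$, $a\in E$, algebraically independent over $\Q(x,\eta)$. For $S\subseteq E$, obtain $x^S$ and $\eta^S$ by replacing $x_a$ with $\tilde x_a$ and $\eta_a$ with $q_a(\tilde x_a)$ for all $a\in S$. We claim that $L_{E\setminus S}(x^S)\eta^S=0$.

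This holds for $|S|\le1$. Let $S$ be a minimal counterexample. For each $a\in S$, moving $\eta^{S\setminus a}$ along $a$ gives a vector $\eta^S+\tau_a\one_a\in\ker L_{E\setminus S}(x^S)$, and $\tau_a\neq0$. The differences of these vectors show that $S$ is aligned, which is impossible.

For $S=E$ the claim gives the identity $\sum_aq_a(\tilde x_a)\partial_af(\tilde x)+f(\tilde x)\Omega=0$. Apply Lemma~\ref{lem:sym} and use $q_a(x_a)=\eta_a$.
\end{proof}

\subsection*{Raising the orders}

Keep the graph and the $\phi_a$ fixed, and let the vector of orders $n\ge\one_E$ vary. Let $W_Y(g)$ be the space of pairs $\eta(z)=(\delta,\Omega)$ that obey the degree bounds of a relation and satisfy $L_Y(g(z))\eta(z)\equiv0$. It is the kernel of a matrix whose entries are polynomials over $\Q$ in the coefficients of $g$. Its dimension therefore takes its minimum $N_Y(n)$ at every generic $g$.

\begin{lemma}\label{lem:pole}
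Let $a\in Y$ and let $g$ be generic of orders $n$. For all but finitely many $c\in\C$,
\[
N_{Y\setminus a}(n+\one_a)\le\dim\{\eta\in W_{Y\setminus a}(g):\ \eta(c)\text{ satisfies \eqref{eq:dep} at }x=g(c)\}.
\]
\end{lemma}

\begin{proof}
Take $c$ such that $x=g(c)$ is finite and $L_\emptyset(x)\one_a\neq0$. Put $s=\varepsilon/(z-c)$ and $g^\varepsilon=g+s\one_a$, which has orders $n+\one_a$. Each element of $W_{Y\setminus a}(g^\varepsilon)$ is uniquely of the form $\eta+(\gamma_1s+\gamma_2s^2)\one_a$, where $\eta$ obeys the degree bounds for $g$. Use $(\eta,\gamma_1,\gamma_2)$ as coordinates. In each of these spaces choose a subspace of dimension $N_{Y\setminus a}(n+\one_a)$. By compactness of the Grassmannian, the subspaces converge to some $W^0$ along a sequence $\varepsilon\to0$.

Let $(\eta,\gamma_1,\gamma_2)\in W^0$. Passing to the limit at fixed $z$ gives $\eta\in W_{Y\setminus a}(g)$. Passing to the limit at $z=c+\varepsilon/s$, with $s\neq0$ fixed, gives
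\[
L_{Y\setminus a}(x+s\one_a)\bigl(\eta(c)+(\gamma_1s+\gamma_2s^2)\one_a\bigr)=0 .
\]
This implies \eqref{eq:dep}. It also shows that $\eta=0$ forces $\gamma_1=\gamma_2=0$. So $W^0$ embeds in the stated space.
\end{proof}

\subsection*{Completion of the proof}

Lemma~\ref{lem:pole} with $Y=\{a\}$ shows that $N_\emptyset$ is nonincreasing in each order. The noise columns of $f$ have rank $p$, so in a relation $\delta$ determines $\Omega$, and $N_\emptyset(\one_E)\le4|E|$. Hence there is a $k\le4|E|+1$ with
\[
N_\emptyset(k\one_E)=N_\emptyset((k+1)\one_E)=:N ,
\]
and $N_\emptyset=N$ at all orders in between.

We show by induction on $|Y|$ that $N_Y((k+1)\one_E-\one_Y)=N$. Let $g$ be generic of these orders and let $a\in Y$. By the induction hypothesis, the left side in Lemma~\ref{lem:pole} is $N=\dim W_\emptyset(g)$. So every $\eta\in W_\emptyset(g)$ satisfies \eqref{eq:dep} at all but finitely many $c$. As this holds for each $a\in Y$, we get $W_Y(g)=W_\emptyset(g)$.

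Take $Y=E$, so that $g$ has orders $k\one_E$, and let $(\delta,\Omega)$ be a relation. For rational $c$ the point $g(c)$ is generic, and Lemma~\ref{lem:move} applies. Thus \eqref{eq:gauge} holds with the rational functions $\lambda_v=-\sum\delta_a/g_a$, summed along a path from $v$ to a sensor. They vanish unless $v$ is hidden, and they are $O(z)$ at infinity.

Suppose that $\lambda$ has a finite pole $c$, with leading Laurent coefficient $\lambda^*\neq0$. Since $\Omega$ is polynomial, $\lambda^*$ vanishes at all input nodes and measured nodes. So the vector $(\lambda^*_{a^+}-\lambda^*_{a^-})_a$ is orthogonal to $\mathcal F$. It is supported on the edges whose module has a zero or pole at $c$, and there is at most one such edge. By Lemma~\ref{lem:flow} the vector is zero, whence $\lambda^*=0$, a contradiction.

Therefore the $\lambda_v$ are polynomials of degree at most one, and $N\le2h$. For the orders of $M$, monotonicity gives $N_\emptyset(n)\le2h$. By \eqref{eq:scale}, the pairs \eqref{eq:gauge} are relations, and they already form a space of dimension $2h$. \qed

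\section{Proof of Proposition \ref{prop:mob}}

\textbf{Part (a).} Write \eqref{eq:scale} for the second graph, with $\lambda$ the unit vector of the end node of $a$, and change variables to $x=\psi(x')$. The result is an identity as in Lemma~\ref{lem:sym}, with $\Omega=Q\diag(\lambda_{u'_j})Q^{-1}$. Hence $x'_a\,d\psi_a/dx'_a=c_a\psi_a$. A M\"obius function with this property is $\kappa_ax'_a$ or $\kappa_a/x'_a$.

\medskip\noindent\textbf{Part (b).} Compute \eqref{eq:chi} from $f'Q^{-1}$, substitute $x'=\psi^{-1}(x)$, and multiply numerator and denominator by $\prod_{a\in J}x_a$. By ($*$), the new denominator is a nonzero multiple of $P(x,0)$, and so has a nonzero constant term. This means that $\prod_{a\in J}x'_a$ occurs in $\det(I-A'_{11}X')=\det(I-G'(x'))$. So $J$ is a union of node-disjoint cycles of the second graph.

In that graph, let $i_b$ be the value taken from a node by an outgoing signal $b$, and $o_a$ the value delivered to a node by an incoming signal $a$. For an edge, $o_a=x'_ai_a$. For $a\in J$, read this equation as $i_a=o_a/x'_a$. Every edge then has gain $x_a/\kappa_a$. Consider a node on $J$, with incoming edge $a\in J$, outgoing edge $b\in J$, other incoming signals $a_1,a_2,\dots$ and other outgoing signals $b_1,b_2,\dots$. Its equations become
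\[
o_a=i_b-\sum_jo_{a_j},\qquad i_{b_j}=i_b .
\]
Let $A''$ be $A'$ with the block of each such node replaced accordingly. The new block has rows $a,b_1,\dots$ and columns $b,a_1,\dots$. It is nonzero in its first row and first column, and zero elsewhere. By Proposition~\ref{prop:rigid}(a),
\begin{equation}\label{eq:sim}
A''\diag(\kappa,Q)^{-1}=\diag(\Delta,I)^{-1}A\diag(\Delta,I).
\end{equation}
So $A''$ and $A$ have the same zero pattern outside the noise columns. Those columns play no role at a node with an incoming edge. No $2\times2$ submatrix of $A$ has exactly one zero, so there is no $a_j$ or no $b_j$. Moreover, in the first graph $b$ enters the node that $a$ leaves, and this node has incoming signals $b,a_1,\dots$ and outgoing signals $a,b_1,\dots$. This proves (b).

\medskip\noindent\textbf{Part (c).} Now $A''=A'$. Every noise node has an outgoing edge, and every row of $A'$ has at most one nonzero entry in the noise columns. By \eqref{eq:sim}, each row of $Q_e$ has exactly one nonzero entry. After renumbering the noise sources $Q$ is diagonal, and then $A'=A$.

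Put $\Delta=1$ for sensors and inputs, and $\kappa=Q_{jj}$ for input $j$. Then \eqref{eq:sim} says that $\kappa_a\Delta_a=\Delta_b$ for every incoming signal $a$ and outgoing signal $b$ of a node $v$. Call this common value $s_v$. It is $1$ at excited and measured nodes, and $\kappa_a=s_{a^+}/s_{a^-}$ for every edge. \qed

\section{Proof of Theorem \ref{thm:main}}

Let $M'$ be equivalent to $M$. We show that $d'\ge d$, and that $M'$ is isomorphic to $M$ if $d'=d$ and $|E'|\le|E|$.

\medskip\noindent\textbf{Step 1: dimensions.}
Let $\theta\in\C^{d+h}$ and $\theta'\in\C^{d'+h'}$ be the coefficient vectors for the two structures. The given networks form a solution $(\theta_0,Q_0,\theta'_0)$ of
\begin{equation}\label{eq:corr}
T'(\theta')=T(\theta)\,Q ,
\end{equation}
a system of algebraic equations over $\Q$. The conclusion of Proposition~\ref{prop:rel} is a rank condition, so it holds for all $\theta$ near $\theta_0$.

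For fixed $\theta'$, a tangent vector to \eqref{eq:corr} is a relation in which $\Omega=\dot QQ^{-1}$ is constant and each $\delta_a/g_a$ is bounded at infinity. By Proposition~\ref{prop:rel} it has the form \eqref{eq:gauge} with constant $\lambda$. These vectors form a space of dimension $h$, and they do not move the poles and zeros of any module.

Scale the hidden nodes of $M'$ by real factors that are algebraically independent over $\Q(\theta_0,Q_0,\theta'_0)$, and adjust $Q_0$. This replaces $M'$ by an isomorphic network. The factors can be recovered from the old and new $\theta'_0$, because every node has a path to a sensor. For the new point, the transcendence degrees over $\Q$ therefore satisfy
\[
(d+h)+h'\le\trdeg(\theta_0,Q_0,\theta'_0)\le h+\trdeg(\theta'_0)\le h+d'+h' .
\]
Hence $d'\ge d$.

From now on let $d'=d$ and $|E'|\le|E|$. Then $\theta'_0$ is generic. Let $\Gamma$ be the smallest variety over $\overline\Q$ that contains $(\theta_0,Q_0,\theta'_0)$. By generic smoothness, $\Gamma$ is smooth at this point, and its projections to $\theta$ and to $\theta'$ are submersions there. So \eqref{eq:corr} has a holomorphic solution $\theta(\theta')$, $Q(\theta')$ near $\theta'_0$ that passes through the given point. Tangent vectors with $\theta'$ fixed do not move poles and zeros, and thus:
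\begin{itemize}
\item[($**$)] For each $a\in E$, the map from $\theta'$ to the $2n_a-1+\phi_a$ finite poles and zeros of $g_a$ is a submersion at $\theta'_0$.
\end{itemize}
Below, $\theta'$ stays near $\theta'_0$, with the modules of order zero of $M'$ held fixed. The other modules of $M'$ are called \emph{dynamic}. The finite poles and zeros of all $g_a$ remain simple and distinct.

\medskip\noindent\textbf{Step 2: the correspondence is static.}
For a dynamic module $b$, the variations $z^j/(\alpha'_b)^2$, $0\le j\le2n'_b+\phi'_b-1$, form a basis with at least two elements. Let $\eta^{b,j}=(\delta^{b,j},\Omega^{b,j})$ be the induced variation of $g$ and the induced value of $\dot QQ^{-1}$. Differentiating \eqref{eq:corr} shows that $z\eta^{b,j}-\eta^{b,j+1}$ is a relation. By Proposition~\ref{prop:rel}, all $\Omega^{b,j}$ are diagonal. So $Q(\theta')Q_0^{-1}$ is diagonal. Absorbing it in the scaling of the noise nodes of $M$, we may assume $Q(\theta')=Q_0$.

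For $m\in\mathcal F$ put $\mu_m=\prod_ag_a^{m_a}$. In a relation with $\Omega=0$, the function $\lambda$ vanishes at all input nodes and measured nodes, so $\sum_am_a\delta_a/g_a=0$. Therefore
\[
\sum_am_a\delta^{b,j}_a/g_a=z^j\sum_am_a\delta_a^{b,0}/g_a .
\]
A variation $\delta'$ of the dynamic modules thus changes $\log\mu_m$ by $\sum_b\gamma_{m,b}(z)\delta'_b(z)$, with rational functions $\gamma_{m,b}$ that depend on $\theta'$ but not on $\delta'$.

The derivatives $\partial_zg'$ and $\partial_zg$ are themselves first-order variations, and they produce $\partial_zT'$ and $\partial_zT$. So the variation induced by $\partial_zg'$ differs from $\partial_zg$ by a relation with $\Omega=0$. Hence $\partial_z\log\mu_m=\sum_b\gamma_{m,b}\,\partial_zg'_b$. Together, as differential forms in $(z,\theta')$,
\[
d\log\mu_m=\sum_b\gamma_{m,b}\,dg'_b .
\]
Fix $\zeta\in\C$ that is not a pole or zero of any module. The map from $(z,\theta')$ to the values $g'(z)$ of the dynamic modules is a submersion near $(\zeta,\theta'_0)$, and $\mu_m$ is locally constant on its fibres. So there are holomorphic functions $\Psi_m$, independent of $z$ and $\theta'$, with
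\begin{equation}\label{eq:static}
\mu_m(z)=\Psi_m(g'(z)).
\end{equation}

Each $\Psi_m$ is rational. To see this, use partial fractions $g'_b=g'_b(\infty)+\sum_j1/y_{b,j}(z)$, where the $y_{b,j}$ are affine in $z$, and keep $g'(\infty)$ fixed. Then $\Psi_m$ becomes a holomorphic function of $y$ near $y(\zeta)$. The base point and the direction of the line $y(z)$ can be varied freely, and by \eqref{eq:static} the function is rational on each of these lines. Choose a basis of directions from this open set. A holomorphic function on a polydisc that is rational in each variable separately is rational (Hurwitz's theorem; see \citealp[Ch.~IX]{Bochner48}). Fixing all but one $y_{b,j}$ for each $b$ shows that $\Psi_m$ is rational, and \eqref{eq:static} then holds for all $z$.

\medskip\noindent\textbf{Step 3: counting poles and zeros.}
Regard the $\Psi_m$ as functions on a product of projective lines, one for each dynamic module. Let $\mathcal D$ be the set of irreducible hypersurfaces along which some $\Psi_m$ has a zero or a pole. It is finite, since $\Psi_{m+m'}=\Psi_m\Psi_{m'}$. Let $k_{D,b}$ be the degree of $D\in\mathcal D$ in the variable $x'_b$, and $k_b=\sum_Dk_{D,b}$.

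Varying module $b$ changes $T'$, hence $T$, hence some $\mu_m$. So some $\Psi_m$ depends on $x'_b$, and has both a zero and a pole in that variable. Thus $k_b\ge2$.

The map $(z,\theta')\mapsto g'(z)$ is a submersion at all finite $z$, including the poles. By Sard's theorem, for almost all $\theta'$ the curve $g'(z)$, $z\in\C$, meets the union of the $D$ only at smooth points, and transversally. If it meets $D$ at $z=c$, then $\ord_c\mu_m=\ord_D\Psi_m$ for all $m$. By Lemma~\ref{lem:flow}, the values of $z$ at which the curve meets the union are exactly the finite poles and zeros of the $g_a$. Each $D$ that is met has a unique \emph{label} $(a,\pm)$, defined by
\[
\ord_D\Psi_m=\pm m_a\qquad\text{for all }m\in\mathcal F .
\]
It is met at zeros of $g_a$ if the sign is $+$, and at poles of $g_a$ if the sign is $-$.

Put $\nu_b=\deg\beta'_b=n'_b-1+\phi'_b$ for every $b\in E'$. Module $b$ has at most $2\nu_b+2$ coefficients. Substitute $(\beta'_b,\alpha'_b)$ in the multihomogeneous equation of $D$. Each monomial gets degree at least $\sum_bk_{D,b}\nu_b$ in $z$. For almost all $\theta'$ the top terms do not cancel, because they are distinct monomials in the leading coefficients of the $\beta'_b$. So $D$ is met at least $\sum_bk_{D,b}\nu_b$ times. Summing over $D$ and using $h\le|E|$,
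\[
\sum_{b\text{ dynamic}}k_b\nu_b\le\sum_{a\in E}(2n_a-1+\phi_a)\le d=d'\le\sum_{b\in E'}(2\nu_b+2).
\]
Modules of order zero have $\nu_b=0$. Therefore $\sum_{b\text{ dynamic}}(k_b-2)\nu_b\le2|E|$.

Call $b$ \emph{good} if $\nu_b\ge1$ and $k_b=2$. The other modules of $M'$ have $\sum\nu_b\le2|E|$, and so at most $6|E|$ coefficients in total.

\medskip\noindent\textbf{Step 4: pairing the modules.}
Let $b$ be good. Every $D$ with $k_{D,b}>0$ is met, and so has a label. A rational function of $x'_b$ has as many zeros as poles, so $\sum_Dk_{D,b}\ord_D\Psi_m=0$ for all $m$. By $k_b=2$ and Lemma~\ref{lem:flow}, exactly two hypersurfaces involve $x'_b$, each with degree one, and their labels are $(a,+)$ and $(a,-)$ for one edge $a=:\pi(b)$.

The map $\pi$ is onto $E$. If $a$ were missed, no hypersurface labelled $(a,\pm)$ would involve a good variable. The poles and zeros of $g_a$ would then not move with the good modules, for almost all $\theta'$ and by continuity for all. The differential in ($**$) would have rank at most $6|E|<2n_a-1$, which is impossible.

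Since $|E'|\le|E|$, all modules of $M'$ are good and $\pi$ is a bijection. Use it to identify $E'$ with $E$. The two hypersurfaces labelled $(a,\pm)$ involve only $x'_a$, so they are the zero and the pole of a M\"obius function $\psi_a(x'_a)$. For almost all $\theta'$, the functions $g_a$ and $\psi_a(g'_a)$ have the same finite poles and zeros, so their ratio does not depend on $z$. By continuity this also holds at $\theta'_0$. Normalize $\psi_a$ so that
\begin{equation}\label{eq:pair}
g_a=\psi_a(g'_a)\qquad\text{at }\theta'_0 .
\end{equation}
The function $\Psi_m/\prod_a\psi_a^{m_a}$ has no zeros or poles, so it is constant, and by \eqref{eq:pair} it equals $1$. As $f$ is a function of the monomials $x^m$, equations \eqref{eq:corr} and \eqref{eq:static} give $f'(x')=f(\psi(x'))Q_0$ on an open set, and hence identically.

Apply Proposition~\ref{prop:mob}. For $a\in J$ we have $g_a=\kappa_a/g'_a$ with $g'_a$ proper, so $g_a$ has feedthrough. A nonempty $J$ would thus contain a reversible loop. So $J=\emptyset$, and part (c) together with \eqref{eq:pair} shows that $M$ and $M'$ are isomorphic. \qed

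\section{Proofs of Theorem \ref{thm:nec} and the corollaries}\label{app:nec}

If a construction below creates parallel edges, we add their modules. This does not increase $d$, and it lowers the number of modules.

\medskip\noindent\textbf{Theorem \ref{thm:nec}(a).}
For a node $v$ on the loop, put $\sigma_v=1$ if it has only one incoming signal, and $\sigma_v=-1$ otherwise. Replace $w_v$ by $w'_v=\sigma_vg_aw_{a^-}$, where $a$ is the loop edge entering $v$. This changes the signal only at nodes whose sole outgoing signal lies on the loop. If $b$ is the loop edge leaving $v$, the node equation becomes
\[
w'_v=\frac{\sigma_v\sigma_{b^+}}{g_b}\,w'_{b^+}+(\text{the incoming signals of $v$ from outside the loop}).
\]
This is a network with the loop reversed, the same $T$, $d'\le d$ and $|E'|\le|E|$. It is not isomorphic to $M$, because it has fewer modules or contains $\pm1/g_b$, which is not proportional to any module of $M$.

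\medskip\noindent\textbf{Theorem \ref{thm:nec}(b).}
Let $S$ have entry $u$ and exit $v$. Each of its edges lies on a walk in $S$ from $u$ to $v$.

Suppose first that $u=v$ or that the graph is acyclic. In the acyclic case no edge of $S$ enters $u$ or leaves $v$. In both cases some edge $a\in S$ runs from $u$ to an inner node. Reverse all edges of $S$, keeping their modules, and interchange $u$ and $v$ as their end points. This transposes the scalar transfer function through $S$, and so preserves $T$, $d$ and $|E|$. An isomorphism would match each module with itself, by genericity. It would therefore fix $u$, which has an incoming signal outside $S$. But $a$ no longer leaves an entry of $S$, so there is no isomorphism.

Suppose next that $u\neq v$ and that all modules have feedthrough. If an edge of $S$ enters $u$, then $w_u$ is used only within $S$. If an edge of $S$ leaves $v$, then $v$ receives nothing from outside $S$. So in all cases $T$ is unchanged when $S$ and its inner nodes are replaced by one edge $u\to v$ with module
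\[
g_S=\bigl[(I-G_S)^{-1}\bigr]_{vu},
\]
where $G_S$ contains the modules of $S$. By genericity $g_S$ is proper, and its order is at most $n_S=\sum_{a\in S}n_a$. If there are $h_S$ inner nodes, then $|S|\ge h_S+1$, and so $2n_S+1\le2n_S+|S|-h_S$. Hence $d'\le d$ and $|E'|<|E|$. \qed

\medskip\noindent\textbf{Corollary \ref{cor:two}.}
An inner node of a SISO set is unmeasured and has an incoming edge, and all its paths to the sensors pass through the exit. So a SISO set has no inner node, and consists of the two edges between its entry $u$ and its exit $v$. Since $u$ is not an exit, it is unmeasured and its only outgoing edge leads to $v$. This again violates the path condition.

Every node on a cycle has at least two outgoing signals. Some node on the cycle also has two incoming signals, because the cycle is reached from an input. So no loop is reversible, and Theorem~\ref{thm:main} applies. \qed

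\medskip\noindent\textbf{Corollary \ref{cor:core}.}
Each replacement preserves $T$, and it preserves acyclicity. In an acyclic graph the entry and exit of a SISO set differ. By Theorem~\ref{thm:main}, it suffices to show that each new module is generic, has feedthrough, and has as its order the sum of the orders that it replaces.

Write the new module as $\varphi(g)$, where the rational function $\varphi$ is defined over $\Q$ and depends on every replaced edge. Put $g_a=x_a+\sum_j\rho_{a,j}/(z-c_{a,j})$, with $x$ generic and the $c_{a,j}$ distinct. For small $\rho$, the function $\varphi(g)$ has feedthrough $\varphi(x)$, poles $c_{a,j}+O(\rho)$ and residues $\rho_{a,j}\partial_a\varphi(x)+O(\rho^2)$. The map from $(x,c,\rho)$ to these quantities is a submersion at $\rho=0$. So the rational map from the old coefficients to the new ones is dominant, and it sends generic tuples to generic tuples. The other modules are unchanged. \qed

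\end{document}
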